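# One Message Suffices: Kernel Densities with Relative Error under Shuffled Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to release the kernel density function of a dataset held by $n$ end users, in the shuffled model of differential privacy. The known protocol reaches additive error $\alpha$ with about $1/\alpha^2$ messages per user, and at least as much time per query. Resolving the smallest densities that privacy permits therefore costs about $n^2$ in both.

We show that one message of polylogarithmic length suffices. For the Gaussian, Laplacian and other completely monotone kernels, in any dimension, our error at a query of density $\mu$ is
$$O\Big(\sqrt{\mu/n}+\sqrt{\log n\log(1/\delta)}/(\varepsilon n)\Big).$$
For the Gaussian kernel, this is within a factor $O(\sqrt{\log n})$ of the best single-message protocol, and on sampled data, of the best trusted curator. Queries with constant relative error take time near-linear in the dimension and polylogarithmic in $n$. The analyzer runs in quasi-polynomial time. For every constant $\rho>0$, it can be made polynomial at the price of a factor $n^\rho$ in the error and the query time.

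## 1 Introduction

In the shuffled model of differential privacy (DP), users randomize their own data, and a shuffler anonymizes their messages before an untrusted analyzer sees them (Bittau et al., 2017; Cheu et al., 2019; Erlingsson et al., 2019). The model aims for the accuracy of a trusted curator while asking little more of each user than local DP does.

Wagner (2025) proposed kernel density estimation (KDE) as a way to learn from a single such collection. The analyzer releases a private density function for each class, and test points are labeled by the highest density. This serves as a private substitute for a nearest neighbor classifier. The protocol attains any additive error $\alpha\gtrsim\sqrt{\log(1/\delta)}/(\varepsilon n)$, using about $1/\alpha^2$ messages per user.

A density classifier resembles a nearest neighbor classifier when the kernel is narrow, so that each query is influenced by a small part of the data. Densities are then small, and what matters is *relative* error. An additive guarantee provides it at density $\mu$ only when $\alpha<\mu$, which costs $1/\mu^2$ messages and query time. Without privacy, each user sends one message and queries take time well below $1/\mu$. We ask whether privacy forces these costs, and show that it does not.

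**Our results.** Our main result (Theorem 3.3) is a single-message protocol whose error shrinks with the density at the query. The table compares protocols at constant relative error, constant $\varepsilon$ and $\delta=1/\mathrm{poly}(n)$, omitting logarithmic factors. By group privacy, no DP algorithm resolves densities much below $1/n$.

| Protocol | Smallest density | Messages per user | Query time | Analyzer time |
|---|---|---|---|---|
| Wagner (2025) | $1/n$ | $n^2$ | $\ge n^2$ | polynomial |
| Fourier features with single-message vector summation | $n^{-1/2}$ | $1$ | $\ge n$ | polynomial |
| Theorem 3.3, constant $\rho$ | $n^{-1+2\rho}$ | $1$ | $dn^\rho$ | polynomial |
| Theorem 3.3, $\rho=1/\ln n$ | $1/n$ | $1$ | $d$ | quasi-polynomial |

Theorem 3.4 gives nearly matching lower bounds, for any number of messages. Theorem 3.5 shows that a trusted curator can support query time $dn^\rho$ for the Gaussian kernel in polynomial time, without the $n^\rho$ loss in the error. To our knowledge, an arbitrarily small query exponent at polynomial space is new even without privacy.

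## 2 Background and Preliminaries

### 2.1 Central and Shuffled DP

Two datasets of $n$ points are neighbors if they differ in one point. An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(X)\in T]\le e^\varepsilon\Pr[M(X')\in T]+\delta$ for all neighbors $X,X'$ and all events $T$. In central DP, a curator runs $M$ on the raw data. In shuffled DP, each user turns her point into messages, and the analyzer receives all messages in random order. The permuted messages, together with the public randomness, must be $(\varepsilon,\delta)$-DP.

Throughout, $n$ exceeds an absolute constant, $0<\varepsilon\le1$, and $2e^{-n/16}\le\delta\le1/n$. We write
$$\sigma=\sqrt{\ln(1/\delta)}/(\varepsilon n)$$
and assume $\sigma\le1$, since otherwise our error bounds are trivial. Note that $\sigma\ge1/n$. The letter $C$ denotes absolute constants. Running times count real arithmetic, elementary functions and scalar sampling at unit cost.

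### 2.2 Private Kernel Density Estimation

For a kernel $\mathbf k$ and a dataset $X\subset\mathbb R^d$, let $KDE_X(y)=\frac1n\sum_{x\in X}\mathbf k(x,y)$. The goal is to release a private function $\widetilde K$ that can be evaluated any number of times. Its error at $y$ is
$$\mathrm{RMSE}(y)=\big(\mathbb E(\widetilde K(y)-KDE_X(y))^2\big)^{1/2}.$$

**Definition 2.1.** A kernel is *completely monotone* if $\mathbf k(x,y)=\mathbb E_\lambda\exp(-\lambda\|x-y\|_p^p)$ for some $p\in(0,2]$ and some random variable $\lambda\ge0$.

This class includes the Gaussian kernel $e^{-\|x-y\|_2^2}$ and the Laplacian, exponential, Cauchy and Matérn kernels. By Schoenberg (1938), it includes every normalized continuous radial kernel that is positive definite in all dimensions. We assume that the quantile function of $\lambda$ can be evaluated.

Let $\mathcal S_a$ be the law of a vector $\omega$ with i.i.d. symmetric $p$-stable coordinates, scaled so that $\mathbb E\cos(\omega^Tz)=\exp(-a\|z\|_p^p)$. These are the frequencies of random Fourier features (Rahimi & Recht, 2007).

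### 2.3 Additional Related Work

Central DP KDE with additive error was studied by Hall et al. (2013), Wagner et al. (2023), Backurs et al. (2024) and Gorodissky & Wagner (2026). Mahabadi et al. (2026) reduced the Gaussian query time to $\tilde O(d+1/\alpha^2)$. Central DP with multiplicative error was studied for near neighbor counting by Andoni et al. (2023), and for general queries on finite domains by Ghazi et al. (2025).

In shuffled DP, one can combine Fourier features with low-communication vector summation (Chen et al., 2023; Asi et al., 2024). With $\kappa$ messages this gives error $\tilde O(1/\sqrt{n\kappa}+\sigma)$, regardless of the density.

Without privacy, Charikar & Siminelakis (2017) answer Gaussian queries with relative error in time about $\mu^{-1/2}$. Charikar et al. (2020) improve this to $\mu^{-0.173}$ with space about $1/\mu$. The smallest exponent we know of at polynomial space is about $0.05$ (*Faster KDE*, 2025).

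Several of our ingredients are borrowed. Describing a noisy set by a hash seed follows Feldman & Talwar (2021). Hiding a message among data-independent ones is the privacy blanket of Balle et al. (2019). Writing kernels as inner products of square roots of distributions appears in Jebara et al. (2004). Tabulating answers over all short sketches of a query follows Kushilevitz et al. (2000).

## 3 Density Estimation with One Shuffled Message

Section 3.1 presents the protocol, and Section 3.2 shows that its error is nearly optimal. Section 3.3 treats central DP, and Section 3.4 treats classification. The theorems are proved in Appendix A.

### 3.1 Shuffled DP KDE from Flat Quantizations

We modify the locality-sensitive quantization (LSQ) of Wagner et al. (2023). The user's vector need not be sparse. Instead it is a sub-probability vector lying under a fixed envelope. Below, $g(y)^2$ is the entrywise square.

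**Definition 3.1.** Let $\mathcal C$ be a finite set of *cells* and let $\nu\in(0,1]^{\mathcal C}$. Consider a distribution over pairs $f,g:\mathbb R^d\to\mathbb R^{\mathcal C}$ for which $0\le f(x)\le\nu$ and $\|f(x)\|_1\le1$ always hold. It is a *$\beta$-approximate $(V,R,S)$-flat LSQ* for $\mathbf k$ if for all $x,y$:

- (F1) $|\mathbb E[f(x)^Tg(y)]-\mathbf k(x,y)|\le\beta$.
- (F2) $\mathbb E[f(x)^Tg(y)^2]\le V\mathbf k(x,y)+\beta$.
- (F3) $\mathbb E[\nu^Tg(y)^2]\le R$.
- (F4) $\mathbb E[(f(x)^Tg(y))^2]\le S(\mathbf k(x,y)+\beta)^2$.

Let $r$ be the least even integer that is at least $\max(4,\log_2(2/\delta))$. Let $\theta=C_0r/(\varepsilon^2n)=O(n\sigma^2)$, where $C_0$ is a large constant.

> **Algorithm 1: Single-message KDE from a flat LSQ**
>
> **Global initialization** (public). Sample $(f_1,g_1),\dots,(f_I,g_I)$ independently. On $\mathcal D=[I]\times\mathcal C$, define the concatenations $F(x)=\frac1I(f_i(x))_i$, $G(y)=(g_i(y))_i$ and $\bar\nu=\frac1I(\nu)_i$. For $c\in\mathcal D$, let $\pi_c$ be the power of two in $[\theta\bar\nu_c,2\theta\bar\nu_c)$.
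>
> Let $\mathbb F$ be the smallest field of characteristic two with at least $\max(|\mathcal D|,\max_c1/\pi_c)$ elements, and identify $\mathcal D$ with a subset of $\mathbb F$. Fix sets $A_c\subset\mathbb F$ of size $\pi_c|\mathbb F|$. A polynomial $h$ *marks* $c$ if $h(c)\in A_c$. Write $1_c(h)$ for the indicator of this event.
>
> **Randomizer** (input $x$). Toss a fair coin. On heads, select cell $c$ with probability $F(x)_c$, and no cell with the remaining probability. On tails, select no cell. Send a uniformly random polynomial over $\mathbb F$ of degree less than $r$, conditioned on marking the selected cell if there is one.
>
> **Analyzer.** For every $c\in\mathcal D$, publish $\widetilde F_c=\frac2n\sum_h\frac{1_c(h)-\pi_c}{1-\pi_c}$, summing over the received messages.
>
> **KDE query** (input $y$). Return $\widetilde K(y)=\widetilde F^TG(y)$.

**Theorem 3.2.** Suppose $\mathbf k$ has a $\beta$-approximate $(V,R,S)$-flat LSQ, and let $I\ge4\theta\|\nu\|_\infty$. Algorithm 1 is $(\varepsilon,\delta)$-DP in the shuffled model, even if half of the users drop out. When all users participate, every $X$ and $y$ satisfy, with $\mu=KDE_X(y)$,
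$$\mathrm{RMSE}(y)^2\le\beta^2+\frac{S(\mu+\beta)^2}{I}+\frac{2(V\mu+\beta)}n+O(R\sigma^2).$$
The first term bounds the squared bias, and the others bound the variance.

For a simple example, suppose $\mathbf k$ is the collision probability of a hash family. Rehash the buckets into $[n]$, and let $f(x)=g(x)$ indicate the bucket of $x$. Then $\nu\equiv1$, $\beta=1/n$, $V=R=1$ and $S=n$. Taking $I=Cn^2$ gives error $O(\sqrt{\mu/n}+\sigma)$.

The Gaussian kernel is not a collision probability, because $1-\mathbf k$ violates the triangle inequality. Our main construction is a flat LSQ for all completely monotone kernels. It also has small $S$, which permits fast queries.

**Theorem 3.3 (main).** Let $\mathbf k$ be completely monotone, $\rho\in(0,\frac12]$ and $\eta\in[n^{-1/2},1]$. There is a single-message $(\varepsilon,\delta)$-DP shuffled protocol for inputs in $\mathbb R^d$ such that every $X$ and $y$ satisfy, with $\mu=KDE_X(y)$,
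$$\mathrm{RMSE}(y)\le\eta\mu+Cn^\rho\Big(\sqrt{\mu/n}+\sigma\sqrt{\log n}\Big).$$
With $m=O(\rho^{-6}\log n)$, its costs are:

- message length $O(m\log(1/\delta))$ bits;
- user time $O(dm)+\mathrm{poly}(m,\log(1/\delta))$;
- analyzer time $d\cdot n^{O(\rho^{-6}\log(1/\rho))}$, including initialization;
- query time $O(dm\,n^\rho\eta^{-2}\log n)$.

Taking $\rho=1/\ln n$ and $\eta=n^{-1/2}$ gives the error in the abstract. Taking $\eta$ constant gives the last two rows of the table.

The proof encodes each point as a nonnegative unit vector $a_x$, a tensor product of $m$ Fourier features, with $\mathbb E[a_x^Ta_y]\approx\mathbf k(x,y)$. A user samples a coordinate $z$ with probability $a_x(z)^2$. The natural estimator $a_y(z)/a_x(z)$ has the right mean, but its second moment is $1$ however far apart $x$ and $y$ are.

We therefore keep only the coordinates with $a_y(z)\lesssim a_x(z)$, and double their weight. By symmetry between $x$ and $y$, this preserves the mean. The estimator is now bounded, so its second moment is of the order of its mean. One more Fourier feature removes the remaining bias.

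### 3.2 Lower Bounds

For a distribution $P$, let $KDE_P(y)=\mathbb E_{x\sim P}\mathbf k(x,y)$. If $X\sim P^n$, then $KDE_X(y)$ has mean $KDE_P(y)$ and variance at most $KDE_P(y)/n$. Hence the bound in the abstract also holds for estimating $KDE_P(y)$.

**Theorem 3.4.** Let $\mathbf k$ be Gaussian, $\delta\le n^{-2}$ and $\ln(1/\delta)/(\varepsilon n)\le\mu\le1$. Each of the following errors is incurred on some input, at some query of density at most $\mu$.

- (a) If $d\ge C\log(1/\delta)$, every central $(\varepsilon,\delta)$-DP algorithm has RMSE $\Omega(\sigma)$ for $KDE_X$, and RMSE $\Omega(\sqrt{\mu/n}+\sigma)$ for $KDE_P$.
- (b) If $d\ge C\kappa\log n$, every shuffled $(\varepsilon,\delta)$-DP protocol with at most $\kappa$ messages per user has RMSE $\Omega\big(\sqrt{\mu/(n\kappa\log n)}\big)$ for $KDE_X$.

For constant $\varepsilon$ and inverse polynomial $\delta$, these bounds are nearly tight for every $\kappa\le n$. Averaging $\kappa$ independent runs of our protocol, under advanced composition (Dwork & Roth, 2014), gives error $\tilde O(\sqrt{\mu/(n\kappa)}+\sigma)$.

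### 3.3 Fast Queries with a Trusted Curator

A curator does not need nonnegative features. This permits an exactly unbiased construction with a smaller space exponent.

**Theorem 3.5.** Let $\mathbf k$ be Gaussian, $\rho\in(0,\frac12]$, $\eta\in(0,1]$ and $\tau\in(0,1/e]$. There is a central $(\varepsilon,\delta)$-DP data structure with
$$\mathrm{RMSE}(y)\le\eta\,(KDE_X(y)+\tau)+O(\sigma)$$
and query time $O(d\,\eta^{-2}\tau^{-\rho}\rho^{-1}\log(1/\tau))$. Its size is $d\,\eta^{-2}\tau^{-O(\rho^{-1}\log(1/\rho))}$, and its construction time is $n$ times a bound of the same form. Without privacy, the term $O(\sigma)$ disappears.

### 3.4 Private Classification

Suppose each user also holds a label. Make one copy of $\mathcal C$ per label, and let each user place $f(x)$ in the copy of her own label. The envelope condition still holds, so the same single message protects both the point and the label. The separate label-reporting round of Wagner (2025) is not needed, although privacy still requires a lower bound on the total number of participants.

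Let $\mu_j=\frac1n\sum_{x\text{ labeled }j}\mathbf k(x,y)$. Placing $g(y)$ in copy $j$ estimates $\mu_j$ with the error of Theorem 3.3, with $\mu_j$ in place of $\mu$. Take the parameters of the abstract and a constant number of classes. If the largest $\mu_j$ is at least $C\sigma\sqrt{\log n}$ and at least twice every other, Chebyshev's inequality shows that the private classifier selects it with probability at least $0.9$.

## 4 Conclusion

One short anonymous message per user is enough to estimate kernel densities almost as well as a trusted curator can from the same sample, down to the smallest densities that privacy allows.

The results are theoretical, and the exponents in the analyzer's running time are large. We do not know whether the sharp single-message error for the Gaussian kernel is attainable in polynomial time, or whether its factor $\sqrt{\log n}$ is necessary. Fast private queries with near-linear space also remain open.

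## A Proofs

### A.1 Proof of Theorem 3.2

The assumption on $I$ ensures $\pi_c\le\frac12$. The values of a uniform polynomial of degree less than $r$ at distinct points are uniform and $r$-wise independent.

**Privacy.** Fix the public randomness, a set of at least $n/2$ participants, and two datasets in which one participant holds $x$ or $x'$. Condition on the fair coins of the other participants, and on the messages of those who tossed heads. The law of this information is the same under both datasets.

Let $N$ be the number of remaining messages. One belongs to the distinguished user, and the others are independent and uniform. The count $N$ stochastically dominates $\mathrm{Bin}(\lceil n/2\rceil,\frac12)$. By Hoeffding's inequality, $N\ge n/8$ except with probability $e^{-n/16}\le\delta/2$. It therefore suffices to show that, for $N\ge n/8$, these messages in random order are $(\varepsilon,\delta/2)$-DP.

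Relative to the uniform law, the distinguished message has density $1+\frac12\sum_cF(x)_c(1_c(h)/\pi_c-1)$. Averaging over its position, the tuple $(h_1,\dots,h_N)$ has density $1+Y_x$, where
$$Y_x=\frac{\Sigma_x-\mathbb E\Sigma_x}{2N\theta},\qquad\Sigma_x=\sum_{j=1}^N\sum_{c\in\mathcal D}\frac{\theta F(x)_c}{\pi_c}\,1_c(h_j).$$
All expectations in this part are under the uniform law.

Since $F(x)\le\bar\nu$, the terms of $\Sigma_x$ lie in $[0,1]$. They are $r$-wise independent, and $\mathbb E\Sigma_x\le N\theta$. Because $r$ is even, the $r$-th central moment is the same as under full independence. The moment form of Bernstein's inequality then gives
$$\|\Sigma_x-\mathbb E\Sigma_x\|_r\le C(\sqrt{rN\theta}+r).$$
As $N\theta\ge C_0r/(8\varepsilon^2)$, a large enough $C_0$ yields $\|Y_x\|_r\le\varepsilon/12$. Hence $E_x=(|Y_x|-\varepsilon/6)_+$ satisfies
$$\mathbb EE_x\le(\varepsilon/6)^{1-r}\,\mathbb E|Y_x|^r\le2^{-r}/6.$$

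Since $1+\varepsilon/6\le e^\varepsilon(1-\varepsilon/6)$, we have pointwise
$$(1+Y_x)-e^\varepsilon(1+Y_{x'})\le E_x+e^\varepsilon E_{x'}.$$
The integral of the right side over any event is at most $2^{-r}\le\delta/2$, as required.

**Accuracy.** Fix the public randomness and write $G=G(y)$. A user with input $x$ contributes $Z_x/n$ to $\widetilde K(y)$, where
$$Z_x=2\sum_cG_c\,\frac{1_c(h)-\pi_c}{1-\pi_c}.$$
Condition on her selection. The term of a selected cell $c$ equals $2G_c$. The other terms have mean zero and are pairwise independent, because $r\ge3$. Their total variance is at most $4\sum_cG_c^2\pi_c/(1-\pi_c)\le16\theta\,\bar\nu^TG^2$. Cell $c$ is selected with probability $F(x)_c/2$, so
$$\mathbb EZ_x=F(x)^TG,\qquad\mathbb EZ_x^2\le2F(x)^TG^2+16\theta\,\bar\nu^TG^2.$$
Users are independent. By (F2) and (F3), the expected conditional variance of $\widetilde K(y)$ is at most $2(V\mu+\beta)/n+16\theta R/n$.

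The conditional mean of $\widetilde K(y)$ is an average of $I$ independent copies of $\frac1n\sum_xf(x)^Tg(y)$. By (F1), its bias is at most $\beta$. By (F4) and Minkowski's inequality, each copy has second moment at most $S(\mu+\beta)^2$. The law of total variance completes the proof. ∎

### A.2 Proof of Theorem 3.3

Assume $\rho\le1/10$, and write $A\preceq B$ for $A\le Cn^{C\rho}B$. At the end we replace $\rho$ by $\rho/C$. Set
$$L=\ln n,\quad m=\lceil L/\rho^6\rceil,\quad M=\rho m,\quad q=\lceil2/\rho^3\rceil,\quad W=\lceil\log_2n\rceil.$$
We construct a flat LSQ with $\beta\preceq1/n$, $V\preceq1$ and $R,S\preceq L$. The steps are: (i) flatten a product kernel on the torus, (ii) map the data to the torus, and (iii) correct the bias.

#### A.2.1 Flattening

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. For $\phi\in\mathbb T^m$ and $z\in\mathbb Z_3^m$, define
$$a_\phi(z)=\prod_{j=1}^m\frac{\sqrt{1-\rho}+\sqrt{2\rho}\cos(\phi_j+2\pi z_j/3)}{\sqrt3}.$$
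Each factor lies in $[\frac14,2^{-1/4}]$. Summing over the three values of each $z_j$ gives
$$a_\phi^Ta_\psi=\prod_{j=1}^m\big(1-\rho+\rho\cos(\phi_j-\psi_j)\big).\tag{1}$$
In particular, $a_\phi^2$ is a product probability distribution.

The *level* $\ell_\phi(z)$ is the integer $\ell$ with $2^{-\ell}\le a_\phi(z)<2^{1-\ell}$. It lies in $[m/4,2m]$. Let $\chi(0)=1$, let $\chi(j)=2$ for $1\le j\le W$, and let $\chi(j)=0$ otherwise. For integers $\ell\in[m/4,2m]$, define
$$\begin{aligned}
\nu_0(z,\ell)&=2\cdot4^{-\ell},\\
f_\phi(z,\ell)&=2^{-\ell}a_\phi(z)\,\mathbf 1\{\ell=\ell_\phi(z)\},\\
g_\psi(z,\ell)&=2^\ell a_\psi(z)\,\chi(\ell_\psi(z)-\ell).
\end{aligned}$$
Write $J(\phi,\psi)=f_\phi^Tg_\psi$.

**Claim A.1.** For all $\phi,\psi$:

1. $0\le f_\phi\le\nu_0$ and $\|f_\phi\|_1\le1$.
2. $0\le g_\psi\le2$ and $\nu_0^Tg_\psi^2\le8(W+1)$.
3. $0\le J(\phi,\psi)\le2a_\phi^Ta_\psi$.
4. $\big|\frac12(J(\phi,\psi)+J(\psi,\phi))-a_\phi^Ta_\psi\big|\le2/n$.

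*Proof.* At $\ell=\ell_\phi(z)$, the value $2^{-\ell}a_\phi(z)$ is at most $2\cdot4^{-\ell}$ and at most $a_\phi(z)^2$. This proves item 1.

With $j=\ell_\psi(z)-\ell$, we have $g_\psi(z,\ell)\le2^{1-j}\chi(j)\le2$. For each $z$, at most $W+1$ levels contribute to $\nu_0^Tg_\psi^2$, and each contributes at most $8a_\psi(z)^2$. This proves item 2.

Item 3 follows from
$$J(\phi,\psi)=\sum_za_\phi(z)a_\psi(z)\,\chi(\ell_\psi(z)-\ell_\phi(z)).$$

Finally, $\frac12(\chi(j)+\chi(-j))=\mathbf 1\{|j|\le W\}$. The symmetrized sum thus omits only those $z$ whose two levels differ by more than $W$. For such $z$, the smaller of $a_\phi(z),a_\psi(z)$ is at most $2^{-W}$ times the larger. The omitted terms total at most $2^{-W}\sum_z(a_\phi(z)^2+a_\psi(z)^2)\le2/n$. ∎

#### A.2.2 Mapping to the Torus

Fix a scale $\lambda\ge0$. For $j\in[m]$, independently draw $\omega_j\sim\mathcal S_{\lambda/M}$ and uniform $b_j,\xi_j,\xi'_j\in\mathbb T$. Let $\phi_j(x)$ be the point of the grid $\xi_j+\frac{2\pi}q\mathbb Z$ nearest to $\omega_j^Tx+b_j$. Define $\psi_j(y)$ in the same way, using $\xi'_j$ in place of $\xi_j$.

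Fix $x,y$ and let $t=\|x-y\|_p^p$. With $\mathrm{sinc}\,u=\sin u/u$, put
$$s_0=-2M\ln\mathrm{sinc}(\pi/q),\qquad s=\lambda t+s_0,\qquad B(s)=\big(1-\rho(1-e^{-s/M})\big)^m.$$
Since $-\ln\mathrm{sinc}\,u\le u^2/5$ on $[0,\pi/2]$, we have $0\le s_0\le4M/q^2\le2\rho L$. Hence $e^{s_0}\preceq1$.

For complex $|s|\le M$, the number $v=1-e^{-s/M}$ satisfies $|v|\le2|s|/M$ and $|v-s/M|\le|s|^2/M^2$. Also $|\ln(1-\rho v)+\rho v|\le\rho^2|v|^2$. Thus $B$ has no zeros in this disc, and there
$$|\ln B(s)+s|\le2|s|^2/M.\tag{2}$$
As $B$ is decreasing on $[0,\infty)$, applying (2) at $\min(s,L)$ gives
$$B(s)\preceq e^{-s}+1/n\qquad(s\ge0).\tag{3}$$

**Claim A.2.** With $\phi=\phi(x)$ and $\psi=\psi(y)$,
$$\mathbb E[a_\phi^Ta_\psi]=B(s),\qquad|\mathbb EJ(\phi,\psi)-B(s)|\le2/n,\qquad\mathbb E[(a_\phi^Ta_\psi)^2]\preceq e^{-2\lambda t}+n^{-2}.$$

*Proof.* Before rounding, the $j$-th pair of phases is $(U+\Delta/2,U-\Delta/2)$. Here $\Delta=\omega_j^T(x-y)$ is symmetric, and $U$ is uniform and independent of $\Delta$. The two rounding errors are uniform on $[-\pi/q,\pi/q]$, and are independent of each other and of $(U,\Delta)$.

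It follows that $(\phi,\psi)$ and $(\psi,\phi)$ have the same law, and that
$$\mathbb E\cos(\phi_j-\psi_j)=\mathrm{sinc}^2(\pi/q)\,e^{-\lambda t/M}=e^{-s/M}.$$
The first two assertions follow from (1) and Claim A.1(4).

For the third, let $Y=1-\cos(\phi_j-\psi_j)\in[0,2]$. Then $(1-\rho Y)^2\le1-2\rho(1-\rho)Y$, so
$$\mathbb E[(a_\phi^Ta_\psi)^2]\le\exp\big(-2(1-\rho)M(1-e^{-s/M})\big).$$
Since $M(1-e^{-s/M})\ge\min(s,L)-L^2/(2M)$, this is $\preceq e^{-2\min(s,L)}$. ∎

#### A.2.3 Correcting the Bias

We next turn $B(s)$ into $e^{-s}$, by multiplying it with a signed mixture of exponentials. Let $v$ be a random variable that equals $0$ with probability $\frac12$, and is otherwise standard exponential.

**Claim A.3.** There is an explicit real function $Z$ with $\mathbb EZ(v)^2\preceq1$, such that $H(s)=\mathbb E[Z(v)e^{-vs/L}]$ satisfies $|H(s)B(s)-e^{-s}|\preceq1/n$ for all $s\ge0$.

*Proof.* Substitute $w=s/(s+L)$, that is, $s=Lw/(1-w)$. On the disc $|w|\le1-\rho$ we have $|s|\le L/\rho\le M$. By (2), the function $e^{-s}/B(s)=\sum_jc_jw^j$ is analytic there. It lies within $Ae^A$ of $1$, where $A=2\rho^3L$. The coefficients are real, $c_0=1$, and Cauchy's estimate gives
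$$|c_j|\le Ae^A(1-\rho)^{-j}\qquad(j\ge1).$$

Let $\mathcal L_j(v)=\sum_i\binom ji(-v)^i/i!$ be the Laguerre polynomials. They are orthonormal for the weight $e^{-v}$ on $[0,\infty)$, and $\mathcal L_j'=-\sum_{i<j}\mathcal L_i$. Hence $\int_0^\infty(\mathcal L_j')^2e^{-v}dv=j$.

Expand $w^j=(1-(1+s/L)^{-1})^j$ by the binomial theorem, and use
$$(1+s/L)^{-i}=\int_0^\infty\frac{v^{i-1}}{(i-1)!}\,e^{-v}e^{-vs/L}\,dv\qquad(i\ge1).$$
This gives
$$w^j=1+\int_0^\infty\mathcal L_j'(v)\,e^{-v}e^{-vs/L}\,dv.$$

Let $N=\lceil2L\rceil$. Define $Z(0)=2\sum_{j=0}^Nc_j$, and $Z(v)=2\sum_{j=1}^Nc_j\mathcal L_j'(v)$ for $v>0$. Then $H(s)=\sum_{j\le N}c_jw^j$, and
$$\sqrt{\mathbb EZ^2}\le2\sum_{j\le N}|c_j|(1+\sqrt j)\le2+C\rho^3L^{5/2}n^{C\rho}\preceq1.$$
The last step uses $\rho^3L^{5/2}\le(\rho L)^3\le6n^\rho$. In particular, $|H(s)|\preceq1$ for $s\ge0$.

If $0\le s\le L$, then $w/(1-\rho)\le5/9<e^{-1/2}$. The tail of the series is at most $Ae^A\sum_{j>N}e^{-j/2}\preceq1/n$, and $B(s)\le1$, so the claim holds. If $s>L$, then both $e^{-s}$ and $|H(s)|B(s)$ are $\preceq1/n$, by (3). ∎

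#### A.2.4 Finishing the Proof of Theorem 3.3

Let $\lambda(u)$ be the quantile function of the random scale in Definition 2.1, and abbreviate $\mathbf k=\mathbf k(x,y)=\int_0^1e^{-\lambda(u)t}du$. Since $\lambda(u)$ is nondecreasing, $ue^{-\lambda(u)t}\le\mathbf k$.

Draw $u\in(0,1)$ with density $\frac12+\frac{\mathbf 1\{u\ge1/n\}}{2uL}$. Let $D$ be the reciprocal of this density if $u\ge1/n$, and $0$ otherwise. Then, for every bounded measurable $\varphi$,
$$\mathbb E[D\varphi(u)]=\int_{1/n}^1\varphi(u)\,du,\qquad D\le2,\qquad De^{-\lambda(u)t}\le2L\mathbf k.\tag{4}$$

Given $u$, draw the maps $\phi,\psi$ at scale $\lambda=\lambda(u)$. Independently of these maps, draw $v$, then $\omega_0\sim\mathcal S_{v\lambda/L}$, and a uniform $b_0\in\mathbb T$. The cells are triples $(z,\ell,\zeta)$ with $\zeta=\pm1$. Set $\nu(z,\ell,\zeta)=\nu_0(z,\ell)$ and
$$f(x)_{z,\ell,\zeta}=f_{\phi(x)}(z,\ell)\,\frac{1+\zeta\cos(\omega_0^Tx+b_0)}2,\qquad g(y)_{z,\ell,\zeta}=\zeta\,\Gamma(y)\,g_{\psi(y)}(z,\ell),$$
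where
$$\Gamma(y)=2DZ(v)\,e^{s_0(1-v/L)}\cos(\omega_0^Ty+b_0).$$

**Accuracy.** Claim A.1(1) gives $0\le f(x)\le\nu$ and $\|f(x)\|_1\le1$. Summing over $\zeta$,
$$f(x)^Tg(y)=\Gamma(y)\cos(\omega_0^Tx+b_0)\,J,\qquad J=J(\phi(x),\psi(y)).$$
Given $u$, the triple $(v,\omega_0,b_0)$ is independent of $(\phi,\psi)$, and $\mathbb E[\Gamma(y)^2\mid u]\preceq D^2$. We check the four conditions.

(F1) Given $u$ and $v$, twice the product of the two cosines has mean $e^{-v\lambda t/L}$. Therefore
$$\mathbb E[f(x)^Tg(y)\mid u]=De^{s_0}H(s)\,\mathbb E[J\mid u].$$
By Claims A.2 and A.3, this differs from $De^{s_0-s}=De^{-\lambda t}$ by an amount $\preceq1/n$. By (4), $\mathbb E[De^{-\lambda t}]$ is within $1/n$ of $\mathbf k$.

(F2) By Claim A.1, $f(x)^Tg(y)^2\le2\Gamma(y)^2J\le4\Gamma(y)^2a_\phi^Ta_\psi$. By (3) and (4), the expectation is $\preceq\mathbb E[DB(s)]\preceq\mathbf k+1/n$.

(F3) We have $\nu^Tg(y)^2\le16(W+1)\Gamma(y)^2$, whose expectation is $\preceq L$.

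(F4) By Claim A.1(3), Claim A.2 and (4),
$$\mathbb E(f(x)^Tg(y))^2\preceq\mathbb E[D^2e^{-2\lambda t}]+n^{-2}\le2L\mathbf k^2+n^{-2}.$$

This is a flat LSQ with $1/n\le\beta\preceq1/n$, $V\preceq1$ and $R,S\preceq L$. Apply Theorem 3.2 with $I=\lceil S/\eta^2\rceil$. Its hypothesis holds because $\|\nu\|_\infty\le2^{1-m/2}\le n^{-2}$ and $\theta=O(n)$. Since $\sigma\ge1/n$, the stated error follows.

**Privacy.** This is immediate from Theorem 3.2.

**Efficiency.** Both $|\mathcal D|$ and $\max_c1/\pi_c$ are $2^{O(m)}$, so a message has $O(rm)$ bits.

To select a cell, a user picks a uniform $i\in[I]$ and computes the $m+1$ inner products of that copy. She samples $z\sim a_\phi^2$ one coordinate at a time, keeps it with probability $2^{-\ell_\phi(z)}/a_\phi(z)$, and samples $\zeta$. She then draws the nonconstant coefficients of $h$ uniformly, and sets the constant coefficient so that $h(c)$ is uniform in $A_c$.

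In each copy $i$, the vector $\psi(y)$ takes at most $q^m$ values. For each such value, the analyzer stores
$$T_i[\psi]=\sum_{z,\ell,\zeta}\zeta\,\widetilde F_{i,z,\ell,\zeta}\,g_\psi(z,\ell).$$
Computing $\widetilde F$ and these tables takes time $q^{O(m)}=n^{O(\rho^{-6}\log(1/\rho))}$. A query evaluates $\widetilde K(y)=\sum_i\Gamma_i(y)\,T_i[\psi^{(i)}(y)]$ in time $O(Idm)$. ∎

### A.3 Proof of Theorem 3.4

It suffices to treat one value of $d$ in each part, since points can be padded with zeros. For $v\in\{\pm1\}^d$, let $x_v=v/\sqrt d$. The queries are the basis vectors $e_j$, and
$$\mathbf k(x_v,e_j)=c_0+c_1v_j,\qquad c_1=e^{-2}\sinh(2/\sqrt d)\ge\frac1{4\sqrt d},$$
where $c_0$ depends only on $d$. Fix a distant point $x_\infty$ with $\mathbf k(x_\infty,e_j)\le\mu/2$ for all $j$. If all but a $\mu/2$ fraction of the mass is at $x_\infty$, every query has density at most $\mu$.

**Part (a).** The privacy term follows from a packing argument, and its dependence on $\delta$ parallels Steinke & Ullman (2016). Let $d=\lceil\ln(1/\delta)\rceil$ and $N=\lfloor d/(200\varepsilon)\rfloor\le\mu n/2$. Consider the dataset with $N$ copies of $x_v$ and $n-N$ copies of $x_\infty$, or a sample from the distribution with these proportions. In either case, with probability at least $0.9$, at most $10N$ users hold $x_v$.

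Suppose the RMSE is at most $c_1N/(10n)$ for all $v$ and $j$. Thresholding $\widetilde K(e_j)$ then recovers $v_j$ with probability at least $0.99$. By Markov's inequality, the recovered string is within Hamming distance $d/4$ of $v$ with probability at least $0.96$.

On the dataset consisting only of $x_\infty$, the same event has probability at most $e^{-d/8}$ for some $v$, by Hoeffding's inequality and averaging. Group privacy gives
$$0.86\le e^{10N\varepsilon}(e^{-d/8}+10N\delta)\le e^{d/20}(e^{-d/8}+10\sqrt\delta).$$
This is false for large $n$, since $d\ge2\ln n$ and $\delta\le e^{1-d}$. So the RMSE is $\Omega(c_1N/n)=\Omega(\sigma)$.

For the sampling term, let $P$ put mass $\mu/4$ or $\mu/4+c\sqrt{\mu/n}$ on $e_1$, and the rest on $x_\infty$, where $c$ is a small constant. The two laws of the sample have KL divergence $O(c^2)$. Their densities at $e_1$ differ by at least $\frac c2\sqrt{\mu/n}$. Le Cam's two-point bound gives RMSE $\Omega(\sqrt{\mu/n})$.

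**Part (b).** We use the subset-counting idea of Beimel et al. (2020) and Chen et al. (2021). Asi et al. (2024) use a similar argument for vector sums.

Let $d=\lceil C\kappa\ln n\rceil$. Give $N=\lfloor\mu n/2\rfloor$ users independent uniform points $x_v$, and give the others $x_\infty$. Fix one of the $N$ users. Let $\hat v\in[-1,1]^d$ be the conditional mean of her string $v$, given her multiset of messages and the public randomness. Extend $\hat v$ by zero to multisets she cannot send.

Let $T_v$ be the event that some collection of at most $\kappa$ shuffled messages has $\hat v^Tv\ge d/4$. There are at most $(en)^\kappa$ such collections. If her input is replaced by $x_\infty$, the messages are independent of $v$. Then $T_v$ has probability at most $(en)^\kappa e^{-d/32}$, averaged over $v$. By DP, its probability on the true input is at most $e^\varepsilon(en)^\kappa e^{-d/32}+\delta\le1/4$.

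Her own messages form one of these collections. For them, we get $\mathbb E\|\hat v\|_2^2=\mathbb E[\hat v^Tv]\le d/4+d/4$. Thus the expected conditional variances of her $d$ bits sum to at least $d/2$.

Now reveal the public randomness and every user's messages. The $N$ strings remain independent, so their conditional variances add. Averaging over $j$, some query $e_j$ has mean squared error at least
$$\frac{c_1^2N}{2n^2}=\Omega\Big(\frac{\mu}{n\kappa\log n}\Big).\qquad∎$$

### A.4 Proof of Theorem 3.5

In this proof, set
$$L=\ln(1/\tau),\quad m=\lceil L/\rho\rceil,\quad q=\lceil3/\rho\rceil,\quad J=\lceil\tau^{-\rho}\rceil,\quad I=\lceil\tau^{-3\rho}/\eta^2\rceil.$$
Let $\gamma=\mathrm{sinc}(\pi/q)^{-m}$, so that $\gamma^2\le e^{4m/q^2}\le\tau^{-\rho}$. For $\phi\in\mathbb T^m$, let $\Phi(\phi)=\bigotimes_j(\cos\phi_j,\sin\phi_j)$, a unit vector in $\mathbb R^{2^m}$.

Draw $\omega_1,\dots,\omega_m\sim N(0,\frac2m\mathbb I_d)$, and let $f(x)=\Phi(\omega_1^Tx,\dots,\omega_m^Tx)$. Round the phases of $y$ to $J$ independently shifted grids as in Section A.2.2, obtaining $\psi^1(y),\dots,\psi^J(y)$. Let
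$$g(y)=\frac\gamma J\sum_{l=1}^J\Phi(\psi^l(y)).$$

Given the frequencies, the vectors $\gamma\Phi(\psi^l(y))$ are independent, with mean $f(y)$ and norm $\gamma$. Hence $\mathbb E\|g(y)\|_2^2\le1+\gamma^2/J\le2$. With $t=\|x-y\|_2^2$, we also have
$$\mathbb E[f(x)^Tg(y)]=\prod_j\mathbb E\cos(\omega_j^T(x-y))=e^{-t}.$$
By convexity and the identity $\cos^2u=(1+\cos2u)/2$,
$$\mathbb E(f(x)^Tg(y))^2\le\gamma^2\Big(\frac{1+e^{-4t/m}}2\Big)^m.$$
The last factor is decreasing in $t$, and equals $e^{-2t}\cosh^m(2t/m)\le e^{-2t+2t^2/m}$. Evaluating it at $\min(t,L)$ gives
$$\mathbb E(f(x)^Tg(y))^2\le\tau^{-3\rho}(e^{-t}+\tau)^2.\tag{5}$$

**Privacy.** Take $I$ independent copies $(f_i,g_i)$. The concatenation of the vectors $\frac1n\sum_xf_i(x)$ has $\ell_2$-sensitivity at most $2\sqrt I/n$. The Gaussian mechanism (Dwork & Roth, 2014) releases noisy versions $\widetilde F_i$ under $(\varepsilon,\delta)$-DP, with independent noise of variance $O(I\sigma^2)$ in each coordinate.

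**Accuracy.** The estimate $\widetilde K(y)=\frac1I\sum_i\widetilde F_i^Tg_i(y)$ is unbiased. The noise contributes variance $O(\sigma^2)$, because $\mathbb E\|g_i(y)\|_2^2\le2$. By (5) and Minkowski's inequality, the remaining variance is at most $\eta^2(KDE_X(y)+\tau)^2$.

**Efficiency.** Store $\widetilde F_i^T\Phi(\psi)$ for every copy $i$, each of its $J$ grids, and each of the $q^m$ grid points $\psi$. This takes time $O(nI(dm+2^m)+IJ(2q)^m)$. A query computes $Im$ inner products and performs $IJ$ lookups, in time $O(Idm+IJm)$. Replacing $\rho$ by $\rho/4$ gives the stated bounds. ∎
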